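# Multi-way Factorization Machines and Binary Codes: Sample Complexity under the Noisy XOR Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

How many observations does a polynomial-time method need to learn a multi-way factorization machine? We study this question for a fixed number of independent, uniformly distributed categorical predictors with $n$ attributes each, fixed rank, symmetric random factors and independent additive noise. The answer depends on the binary linear code spanned by the interactions. We give an algorithm that learns the regression function from $n^{\max(1,\ell/2)+\varepsilon}$ observations without knowing the interactions, where $\ell$ is the largest minimum distance of a punctured version of that code. Under the noisy XOR conjecture, and for sufficiently wide Laplace or Gaussian noise, this exponent is optimal among all polynomial-time algorithms, for every hypergraph of interactions. We also determine the optimal risk below the exponent. Overlapping interactions of arbitrarily high order can be learnable from nearly linear data, and for uniformly random hypergraphs the exponent follows the Gilbert–Varshamov curve. Selecting the interactions needs only nearly linear data, provided none contains another and the factor magnitudes are not constant.

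## 1 Introduction

Factorization machines are designed for categorical data in which almost no combination of attributes is ever observed (Rendle, 2010). Yurochkin, Nguyen and Vasiloglou (2017) extended them to an unknown hypergraph of interactions of any order, with all interactions sharing one set of factors. They called the model MiFM, proved posterior consistency for a fixed number of attributes, and proposed a Gibbs sampler. Their aim was to use high-order interactions without a combinatorial cost. Consistency does not tell us when that aim can be met.

Suppose each predictor has $n$ attributes, so that the model has $O(n)$ parameters. Learning a single $d$-way interaction is noisy tensor completion, where the standard efficient methods use about $n^{d/2}$ observations (Barak and Moitra, 2016; Montanari and Sun, 2018). One might expect a model to be as hard as its deepest interaction.

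This expectation is wrong. Consider two interactions $Z$ and $Z'$ that share their factors. The square of the response contains their product, in which the factors on $Z\cap Z'$ are squared and lose their signs. The product therefore behaves like an interaction on the symmetric difference $Z\triangle Z'$, which may be small. Higher powers of the response produce every word of the binary code spanned by the hypergraph. We show that all these words can be exploited and that, under a standard conjecture and wide noise, no efficient method can do better.

Our contributions, for the model of Section 2.1, are as follows.

1. We give a polynomial-time estimator whose risk is at most an explicit step function of the sample exponent, computed from the code (Theorem 1).
2. We show that no polynomial-time estimator improves on this function, assuming the noisy XOR conjecture and sufficiently wide noise (Theorem 2).
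3. We show that if the noise may depend on the predictors, matching bounds hold with the hypergraph in place of its code (Theorem 3).
4. We show that interaction selection can need polynomially fewer observations than prediction (Theorem 4), and we evaluate the exponents for random hypergraphs (Theorem 5).

Section 2 gives the model and earlier work. Section 3 states the main results, Section 4 treats examples and random hypergraphs, and Section 5 discusses limitations. Proofs are in the Supplement.

## 2 Background and related work

### 2.1 Factorization machines for categorical variables

There are $U$ categories. Category $u$ has $n_u=n^{a_u}$ attributes, where $a_u$ is a positive integer. Write $a(A)=\sum_{u\in A}a_u$ and $\bar a=\max_u a_u$. In the main example all $a_u=1$, so $a(A)=|A|$.

The predictor $x=(x_1,\dots,x_U)$ is uniform on $\prod_u[n_u]$. We observe $N=\lceil n^\alpha\rceil$ independent pairs $(x,y)$ with
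$$
y=f(x)+\xi,\qquad f=\beta_0+\sum_{k=1}^K\sum_{Z\in\mathcal H_k}f_{kZ},\qquad f_{kZ}(x)=\beta_{kZ}\prod_{u\in Z}v_{ux_uk}. \tag{1}
$$
Each $\mathcal H_k$ is a family of nonempty subsets of $[U]$, and $\beta_{kZ}>0$. The factors $v_{uik}$ are drawn once, independently, from laws $\nu_k$. These laws are symmetric about zero, have variance one and have all moments finite. The quantities $U,K,a_u,\mathcal H_k,\beta,\nu_k$ are fixed as $n\to\infty$.

Except in Section 3.4, the noise $\xi$ is centered and independent of $x$ and the factors. Its law may depend on $n$, subject to $\mathbb E|\xi|^j\le n^{o(1)}$ for each $j$. Norms and inner products of functions refer to the uniform measure, and the risk of $\hat f$ is $\|\hat f-f\|^2$.

The categorical MiFM with centered Gaussian priors is a special case. Its components share one hypergraph, the weights $\beta_{kZ}$ absorb the prior scales, and one extra component made of singletons supplies the linear terms. Positive prior means are also covered, by expanding the products.

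### 2.2 Related work

For tensor completion of order $d$, the rate $n^{d/2}$ is attained by sum-of-squares and spectral methods (Barak and Moitra, 2016; Montanari and Sun, 2018; Cai et al., 2021). Nearly linear rates are known with side information (Yu and Xi, 2022) or a designed sampling pattern (Luo et al., 2026). Noiseless tensors of rank one can be completed by solving linear systems (Stephan and Zhu, 2024; Gomez-Leos and López, 2024). Barak and Moitra connected tensor completion with random XOR, and Bangachev et al. (2024) derived hardness results for it from noisy linear equations. These works do not describe how the difficulty depends on a hypergraph of overlapping terms.

The closest ideas come from two other areas. Feldman, Perkins and Vempala (2015a,b) solve planted constraint satisfaction problems from about $n^{r/2}$ constraints, where $r$ is the lowest Fourier degree of the planting distribution. They also prove lower bounds for statistical algorithms.

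The *leap* of a set system is due to Abbe, Boix-Adserà and Misiakiewicz (2023). Joshi, Misiakiewicz and Srebro (2024), for juntas, and Damian, Lee and Bruna (2025), for Gaussian multi-index models, show that transforming the response changes the relevant leap. Their lower bounds hold for query algorithms and low-degree polynomials, respectively. We use this principle. What we add is its explicit solution for factorization machines in terms of a linear code, an algorithm for general latent factors, and a matching reduction that applies to all polynomial-time algorithms.

## 3 The code of interactions

### 3.1 From hypergraphs to codes

Identify subsets of $[U]$ with vectors in $\mathbb F_2^U$. Let $\mathcal C_k$ be the span of $\mathcal H_k$, so that its words are the symmetric differences of interactions. In factorial design these are called generalized interactions (Box and Hunter, 1961).

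**Definition 1.** Let $\mathcal F$ be a family of subsets of $[U]$ and let $t\ge0$. A set $S$ is *$t$-closed* if each $Q\in\mathcal F$ satisfies $Q\subseteq S$ or $a(Q\setminus S)>t$. The *closure* $\mathrm{cl}_t(\mathcal F)$ is the smallest $t$-closed set. The *leap* $\ell(\mathcal F)$ is the least $t$ for which $\mathrm{cl}_t(\mathcal F)=\bigcup\mathcal F$.

The closure can be found greedily. Start from $S=\emptyset$, and repeatedly add a set $Q\in\mathcal F$ with $0<a(Q\setminus S)\le t$. The process stays inside every closed set and reaches a closed set within $U$ steps. Passing to complements of closed sets gives
$$
\ell(\mathcal F)=\max_{A}\ \min\{a(Q\cap A):Q\in\mathcal F,\ Q\cap A\neq\emptyset\},
$$
where $A$ ranges over the sets that meet $\bigcup\mathcal F$. For a code with all $a_u=1$, this is the largest minimum distance of a nonzero code obtained by deleting coordinates.

Define the *learning curve*
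$$
R(t)=\sum_{k=1}^K\ \sum_{Z\in\mathcal H_k:\ Z\not\subseteq \mathrm{cl}_t(\mathcal C_k)}\beta_{kZ}^2 . \tag{2}
$$
It can jump only at integers, and it vanishes exactly when $t\ge\max_k\ell(\mathcal C_k)$.

### 3.2 Learning in polynomial time

**Theorem 1.** In model (1), let $\alpha>\bar a$ with $2\alpha\notin\mathbb Z$. There is a polynomial-time estimator such that, for every $\varepsilon>0$,
$$
\mathbb P\big(\|\hat f-f\|^2\le R(2\alpha)+\varepsilon\big)\to1 .
$$
It needs only $K$, $\alpha$ and the category sizes. It does not know the hypergraphs, the weights, the factor laws or the noise law.

The estimator alternates between computing singular vectors of marginals of powers of $y$ and using those vectors as test functions. Because the weights in (1) are positive, no word of the code is lost to cancellation.

### 3.3 A matching lower bound

In the noisy $w$-XOR problem with bias $\rho$, a secret $z\in\{\pm1\}^m$ is drawn uniformly. Each equation is a uniformly random $w$-subset $e\subseteq[m]$, together with a label in $\{\pm1\}$ of mean $\rho\prod_{j\in e}z_j$. Under the null hypothesis the labels are fair coins.

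**Noisy XOR conjecture.** For every odd $w\ge3$ there is $\rho\in(0,1)$ with the following property. For every $\eta>0$, every randomized polynomial-time test given $\lceil m^{w/2-\eta}\rceil$ equations has distinguishing advantage tending to zero.

This is a standard assumption, also known as sparse learning parity with noise (Alekhnovich, 2003; see Dao and Jain, 2024). It is supported by sum-of-squares lower bounds (Kothari et al., 2017). In hardness statements we assume that the model parameters are efficiently computable and that the $\nu_k$ can be sampled efficiently. As usual, we suppress the rounding of real numbers to polynomially many bits.

Let $B=B_n\le n^{o(1)}$ be any deterministic sequence such that
$$
\mathbb P\Big(\max_k\max_x\sum_{Z\in\mathcal H_k}|f_{kZ}(x)|\le B\Big)\to1. \tag{3}
$$
One can take $B$ constant for bounded factors, and $B=O((\log n)^{U/2})$ for Gaussian factors.

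**Theorem 2.** Assume the noisy XOR conjecture, and let $\alpha>\bar a$ with $2\alpha\notin\mathbb Z$. There is a constant $C$, depending only on $U$, $(a_u)$ and $\alpha$, for which the following holds. Suppose the noise is either

- Laplace with scale $\sigma\ge CB$, or
- Gaussian with standard deviation $\sigma\ge CB\sqrt{\log n}$.

Then every polynomial-time estimator satisfies, for every $\varepsilon>0$,
$$
\mathbb P\big(\|\hat f-f\|^2\ge R(2\alpha)-\varepsilon\big)\to1 .
$$
This holds even if it knows the hypergraphs, the weights and all the laws.

The noise only has to be wide compared with a single component. With bounded factors, Laplace noise and large $K$, the overall signal-to-noise ratio can be arbitrarily large.

Define the *sample exponent* $\alpha^*$ as the infimum of those $\alpha$ for which some polynomial-time estimator has risk tending to zero in probability.

**Corollary 1.** Suppose every category belongs to some interaction. Then
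$$
\alpha^*\le\max\Big\{\bar a,\ \tfrac12\max_k\ell(\mathcal C_k)\Big\}.
$$
Under the noisy XOR conjecture, equality holds for the noise laws of Theorem 2 with $C$ sufficiently large.

For narrower noise we have only evidence of hardness, in the form of a low-degree bound (Section A.4).

### 3.4 Noise that depends on the predictors

Call the noise *conditionally centered* if $\mathbb E[\xi\mid x,v]=0$ and $\mathbb E[|\xi|^j\mid x,v]\le n^{o(1)}$ uniformly, for each $j$. Let $R_{\mathcal H}$ be the curve (2) with $\mathrm{cl}_t(\mathcal H_k)$ in place of $\mathrm{cl}_t(\mathcal C_k)$.

**Theorem 3.** Let $\alpha>\bar a$ with $2\alpha\notin\mathbb Z$. For every conditionally centered noise, the estimator of Theorem 1 has risk at most $R_{\mathcal H}(2\alpha)+o_{\mathbb P}(1)$. Under the noisy XOR conjecture, there is a conditionally centered noise with $|\xi|=O(1+B)$ for which every polynomial-time estimator has risk at least $R_{\mathcal H}(2\alpha)-o_{\mathbb P}(1)$.

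The gain from the code thus depends on the independence of the noise. It is unavailable to any guarantee that assumes only a correct conditional mean and bounded moments.

### 3.5 Selection of the interactions

**Theorem 4.** In model (1), suppose that $|v|$ is not constant under any $\nu_k$. Suppose also that no two interactions of order at least two in the same $\mathcal H_k$ differ in exactly one category. For every $\alpha>\bar a$, a polynomial-time algorithm finds, with probability tending to one, exactly the inclusion-maximal sets of size at least two in $\bigcup_k\mathcal H_k$.

For example, take the MiFM with centered Gaussian factors and $n$ attributes per category, in which no interaction contains another. Its nonlinear interactions can all be selected from $n^{1+\varepsilon}$ observations, however large the exponent for prediction may be.

## 4 Priors on interactions revisited

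In this section all $a_u=1$ and the components share a hypergraph $\mathcal H$ with code $\mathcal C$. The table lists four models made only of six-way interactions. The exponents are achieved unconditionally, and they are optimal in the sense of Theorems 2 and 3.

| Interactions | Independent noise | Conditionally centered noise |
|---|---|---|
| One interaction | 3 | 3 |
| The three pairwise unions of three disjoint triples | 3 | 3 |
| Two interactions sharing four categories | 2 | 3 |
| All seven interactions on seven categories | 1 | 3 |

More generally, if $U>d$, the code spanned by all $d$-subsets contains every pair. A higher-order factorization machine (Rendle, 2010; Blondel et al., 2016) of the form (1) therefore has exponent one as soon as it has more categories than its order, even without lower-order terms. Positive prior means also give exponent one, since expanding the products creates singletons.

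Yurochkin et al. (2017) introduced a family of priors on hypergraphs. Its member $\mathrm{FFM}_{1/2}$ with $\gamma_1=\gamma_2$ draws each interaction uniformly from the subsets of $[U]$. Let $h$ be the binary entropy function on $[0,1/2]$.

**Theorem 5.** Fix $r>0$ and let $\mathcal H$ consist of $J=\lfloor rU\rfloor$ independent uniform subsets of $[U]$. As $U\to\infty$, with probability tending to one no interaction contains another, and $\ell(\mathcal H)/U\to1/2$ in probability. Moreover:

- If $r<1$, then $\ell(\mathcal C)/U\to h^{-1}(1-r)$ in probability.
- If $r>1$, then $\ell(\mathcal C)=1$ with probability tending to one.

The limit in $n$ that defines the exponent is taken first. Under this prior all interactions have order about $U/2$, and adding more of them makes learning easier. The exponent is near $0.25\,U$ for small $r$, is about $0.055\,U$ at $r=1/2$, and equals one for $r>1$.

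## 5 Discussion

We have described the polynomial-time learning curve of a multi-way factorization machine through the code spanned by its interactions. The upper bound is unconditional. The lower bound needs the noisy XOR conjecture and wide noise.

Some condition on the noise is necessary, since noiseless rank-one problems can be solved by elimination. We do not prove hardness for Gaussian noise of constant variance. The results are asymptotic in the number of attributes, and the constants grow quickly with $U$ and $K$. We make no claim about dependent predictors or about the Gibbs sampler. It would be interesting to know whether any local sampler can use the words of the code.

## A Supplementary material

We first prove the upper bounds, then the reduction and the low-degree bound, and finally Theorems 4 and 5.

We write "w.h.p." for "with probability tending to one". A quantity is *small* if it is w.h.p. $O(n^{-c})$ for some $c>0$. It is *mild* if it is w.h.p. $O(n^c)$ for every $c>0$. A small quantity times a mild one is small.

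Let $v_{ui}=(v_{uik})_{k\le K}$. The symbol $\mathsf E$ denotes expectation over independent vectors $v_1,\dots,v_U$, each with law $\bigotimes_k\nu_k$. We use two elementary facts.

**(F1)** The maximum of $|v_{uik}|$ is mild, by Markov's inequality with a high moment. Hence $\max_x\mathbb E[|y|^j\mid x,v]$ is mild for each $j$.

**(F2)** Let $P$ be a fixed polynomial. The average of $P(v_{1x_1},\dots,v_{Ux_U})$ over all $x$ with $x_u=i$ differs from $\mathsf E[P\mid v_u=v_{ui}]$ by a small amount, uniformly in $i$. The same holds for the unconditional average.

To see (F2), note that the average of a monomial factors over the categories, and apply Chebyshev's inequality to each empirical moment. In particular, the terms $f_{kZ}$ and the constant function are asymptotically orthogonal, and $\|f_{kZ}\|^2\to\beta_{kZ}^2$.

### A.1 A spectral lemma

The following is a version of one-sided subspace estimation (Montanari and Sun, 2018; Cai et al., 2021). Matrix norms are operator norms.

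We use the matrix Bernstein inequality (Tropp, 2012) in this form. Let $S_1,\dots,S_M$ be i.i.d. matrices of dimensions polynomial in $n$, with $\|S_1\|\le b$ and $\|\mathbb ES_1S_1^\top\|,\|\mathbb ES_1^\top S_1\|\le s^2$. Then w.h.p.
$$
\Big\|\sum_l(S_l-\mathbb ES_l)\Big\|=O\big(s\sqrt{M\log n}+b\log n\big).
$$

**Lemma 1.** Let $p,q$ be at most polynomial in $n$, and let $M\ge n^\gamma\max(p,\sqrt{pq})$ for a fixed $\gamma>0$. Let $(i,j)$ be uniform on $[p]\times[q]$, let $\zeta$ be a random variable with $|\zeta|\le1$, and put $T_{ij}=\mathbb E[\zeta\mid i,j]$. Let $X$ and $X'$ be independent sums of $M$ independent copies of $\zeta e_ie_j^\top$. Set
$$
\hat G=\frac{pq}{M^2}XX'^\top,\qquad G=\frac1{pq}TT^\top.
$$
Then w.h.p. $\|\hat G-G\|=O(n^{-\gamma/2}\log n)$.

*Proof.* Put $\bar X=\mathbb EX=MT/(pq)$. By Chernoff's bound, w.h.p. both $X$ and $\bar X$ have absolute row sums at most $2M/p$ and absolute column sums at most $\kappa=O(M/q+\log n)$. If $Y$ is either matrix, then $\|Y\|^2\le2\kappa M/p$, and each column $Y_j$ has Euclidean norm at most $\kappa$.

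Fix such a $Y$ and take an independent $S=\zeta Y_je_i^\top$. Then $\|S\|\le\kappa$, and
$$
\|\mathbb ESS^\top\|\le\frac{\|Y\|^2}{q},\qquad \|\mathbb ES^\top S\|\le\frac{\|Y\|_F^2}{pq}\le\frac{\|Y\|^2}q .
$$
Now write
$$
XX'^\top-\bar X\bar X^\top=X(X'-\bar X)^\top+(X-\bar X)\bar X^\top .
$$
Apply matrix Bernstein to the first term conditionally on $X$, and to the transpose of the second term. This gives $\|\hat G-G\|=O(\sqrt\omega+\omega)$, where $\omega=pq\kappa\log n/M^2=O(n^{-\gamma}\log^2n)$. ∎

The matrix $G$ represents $\mathsf T\mathsf T^*$, where $(\mathsf Tg)(i)=q^{-1}\sum_jT_{ij}g(j)$ acts between the normalized $L^2$ spaces. Suppose $\operatorname{rank}T\le D$. Let $\hat G$ be any approximation of $G$, and let $\Pi$ project onto its top $D$ left singular vectors. The $(D+1)$-st singular value of $\hat G$ is at most $\|\hat G-G\|$, so
$$
\|(I-\Pi)\mathsf T\|^2\le\|(I-\Pi)G\|\le2\|\hat G-G\|. \tag{4}
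$$

### A.2 Proof of Theorem 1 and of the upper bound in Theorem 3

**The estimator.** Set
$$
\gamma=\tfrac12\min\big(\alpha-\bar a,\ \alpha-\lfloor2\alpha\rfloor/2\big)>0,\qquad \delta=\frac{\gamma}{8U},\qquad D=\binom{K+U}{K}.
$$
Split the data into $2U+3$ equal batches. For each category keep a space $V_u$ of functions on $[n_u]$, initially the constants. Run $U+1$ rounds, each on two fresh batches, as follows.

1. Choose an orthonormal basis $(b_{uj})_j$ of each $V_u$. *Trim* it by setting all its members to zero at the attributes $i$ with $\sum_jb_{uj}(i)^2>n^{2\delta}$.
2. Consider every set $A$ with $a(A)<2\alpha$, every $u\in A$, every $m\in[U]$, and every product $g$ of one trimmed basis function for each category outside $A$. Form $\hat G$ with row index $x_u$, column index $x_{A\setminus u}$ and $\zeta=[y^m]\,g(x)$. The brackets denote clipping to $[-n^\delta,n^\delta]$.
3. Add the top $D$ left singular vectors of each such $\hat G$ to the corresponding $V_u$.

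Finally, take an orthonormal basis of $V=\bigotimes_uV_u$. Estimate the coefficient of $f$ on each basis function $b$ by the mean of $y\,b(x)$ over the last batch, and call the resulting function $\hat f$. The dimensions of the $V_u$ are bounded in terms of $U$ and $K$, so the running time is polynomial.

Regard $F=f-\beta_0$ as a polynomial in $v_1,\dots,v_U$. Its coefficients are nonnegative. Say that a fixed polynomial $\varphi$ on $\mathbb R^K$ is *captured at $u$* if the function $i\mapsto\varphi(v_{ui})$ is at small distance from $V_u$.

**Lemma 2.** Let $a(A)<2\alpha$, $u\in A$ and $m\le U$. For $u'\ne u$, let $\varphi_{u'}$ be fixed polynomials. Suppose that those with $u'\notin A$ are captured before a round. Then
$$
\psi(v_u)=\mathsf E\Big[F^m\prod_{u'\neq u}\varphi_{u'}(v_{u'})\,\Big|\,v_u\Big]
$$
is captured at $u$ after the round. For $m=1$ this also holds with conditionally centered noise.

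*Proof.* Condition on the factors and the earlier batches. For $j\le m$ and a product $g$ from Step 2, let $T(x_u,x_{A\setminus u})=\mathbb E[y^jg\mid x_A]$. Each column of $T$ is a polynomial of degree at most $U$ in $v_{ux_u}$, so $\operatorname{rank}T\le D$.

Since $\mathbb E|g|\le1$, (F1) shows that the entries of $T$ are mild and that clipping changes them by a uniformly small amount. We have $|\zeta|\le n^{U\delta}$, $p\le n^{\bar a}$ and $\sqrt{pq}\le n^{\lfloor2\alpha\rfloor/2}$. After rescaling, Lemma 1 bounds the sampling error by $O(n^{2U\delta-\gamma/2}\log n)$, which is small. By (4), $\mathsf T$ maps every function of mild norm to within small distance of the new $V_u$. We apply this to the function $\prod_{u'\in A\setminus u}\varphi_{u'}$.

For $u'\notin A$, project $\varphi_{u'}$ onto $V_{u'}$ and set the result to zero at the trimmed attributes. By Markov's inequality these form a fraction $O(n^{-2\delta})$ of all attributes. Since $\varphi_{u'}$ is captured and uniformly mild, the result is at small distance from $\varphi_{u'}$. Hence $\prod_{u'\notin A}\varphi_{u'}$ is at small distance from a combination of the products $g$ with mild coefficients.

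Next,
$$
\mathbb E[y^j\mid x]=\sum_{l\le j}\binom jlF^l\,\mathbb E(\beta_0+\xi)^{j-l}.
$$
Inverting this triangular system expresses $F^m$ as a combination of the $\mathbb E[y^j\mid x]$, $0\le j\le m$, with mild coefficients. The term $j=0$ contributes a constant function of $x_u$, which lies in $V_u$.

It follows that the average of $F^m\prod_{u'\neq u}\varphi_{u'}$ given $x_u$ is at small distance from the new $V_u$. Now apply (F2). When $m=1$, the only property of the noise used, apart from its moment bounds, is $\mathbb E[y\mid x]=f(x)$. ∎

Call $\varphi$ a *witness* for component $k$ if its coefficients are nonnegative and $\mathsf E[\varphi(v_u)v_{uk}]>0$. By symmetry, a monomial has positive expectation if all its exponents are even, and expectation zero otherwise. So a witness contains a monomial that is odd in $v_{uk}$ and even in every other variable. Consequently
$$
\mathsf E[\varphi(v_u)v_{uk}^d]>0\quad\text{for every odd }d. \tag{5}
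$$

**Lemma 3.** After $U$ rounds, for every $k$ and every $u\in\mathrm{cl}_{2\alpha}(\mathcal C_k)$, a witness for $k$ is captured at $u$.

*Proof.* Fix $k$ and follow the greedy construction of the closure, one step per round. Suppose witnesses are captured on $S$, and the next word is $Q=Z_1\triangle\cdots\triangle Z_m$ with $Z_j\in\mathcal H_k$. We may assume $m\le\dim\mathcal C_k\le U$. Put $A=Q\setminus S$, so that $a(A)<2\alpha$, and let $u\in A$.

Choose $\varphi_{u'}=v_{u'k}$ on $A$, a captured witness on $Q\cap S$, and $\varphi_{u'}=1$ outside $Q$. Lemma 2 captures a polynomial $\psi$ at $u$. Its coefficients are nonnegative, because all moments of the factors are nonnegative.

Every term in the expansion of $\mathsf E[\psi\,v_{uk}]$ is nonnegative. Keeping only the term $f_{kZ_1}\cdots f_{kZ_m}$ of $F^m$ gives
$$
\mathsf E[\psi\,v_{uk}]\ \ge\ \prod_{j=1}^m\beta_{kZ_j}\prod_{u'=1}^U\mathsf E\big[\varphi_{u'}(v_{u'})\,v_{u'k}^{d_{u'}}\big],
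$$
where $d_{u'}$ counts the sets $Z_j$ that contain $u'$. For $u'\in Q$, the exponent $d_{u'}$ is odd and the factor is positive by (5). For $u'\notin Q$, the factor is an even moment. Thus $\psi$ is a witness. ∎

*Proof of Theorem 1.* Consider round $U+1$. Let $Z\in\mathcal H_k$ lie in $\mathrm{cl}_{2\alpha}(\mathcal C_k)$, and let $u,u'$ be distinct elements of $Z$. The set $A=\{u,u'\}$ satisfies $a(A)\le2\bar a<2\alpha$. Apply Lemma 2 with $m=1$ and $\varphi_{u'}=v_{u'k}$, with witnesses on $Z\setminus A$, and with the constant one elsewhere.

The factor $v_{u'k}$ annihilates every component other than $k$. So $\psi$ is an affine function of $v_{uk}$ with positive slope, and $v_{uk}$ itself is captured. Taking instead $A=\{u\}$ and all $\varphi_{u'}=1$ captures the sum of the singleton terms at $u$.

Let $f^\perp$ be the sum of the terms counted in $R(2\alpha)$. We have shown that $f-f^\perp$ is at small distance from $V$. Hence
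$$
\operatorname{dist}(f,V)^2\le\|f^\perp\|^2+o_{\mathbb P}(1)=R(2\alpha)+o_{\mathbb P}(1).
$$
The last batch estimates a bounded number of coefficients without bias, each with variance $O(\max_x\mathbb E[y^2\mid x]/N)$. So $\hat f$ is at small distance from the projection of $f$ onto $V$. ∎

For conditionally centered noise, run the proof of Lemma 3 with $Q\in\mathcal H_k$, so that $m=1$ throughout. This proves the upper bound in Theorem 3.

### A.3 Proof of Theorem 2, of the lower bound in Theorem 3, and of Corollary 1

We need noisy parities of several different sizes, all on one secret. We obtain them from a single XOR problem by cancelling shared variables. This device goes back at least to Blum, Kalai and Wasserman (2003); see also Bresler and Harbuzova (2026). We then turn parities into responses, in the spirit of the rejection kernels of Brennan, Bresler and Huleihel (2018).

Let $w=2a([U])+1$, let $\rho$ be the bias supplied by the conjecture, and put $\theta=\rho^3$. Take $2wn$ XOR variables, divided into $2w$ blocks of size $n$.

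For a set $L$ of blocks, a *list of type $L$ and bias $\tau$* is a sequence of independent pairs. Each pair consists of one uniform variable from each block of $L$ and a label. The label is the product of their secret signs, times an independent sign of mean $\tau$. Under the null hypothesis the bias is zero. The list has *deficit* $\eta$ if its length is $\lceil n^{|L|/2-\eta}\rceil$.

**Lemma 4.** Let $0<\eta<1/16$. From $\lceil(2wn)^{w/2-\eta}\rceil$ equations one can construct in polynomial time independent lists of all types $L$ with $1\le|L|\le a([U])$, each of deficit $8\eta$. Their bias is $\theta$ in the planted case and zero in the null case. The total variation error is $o(1)$.

*Proof.* A constant fraction of the equations has any given type of size $w$. So w.h.p. we can extract any bounded number of independent lists of such types, each of deficit $2\eta$ and bias $\rho$.

We next describe how to merge two independent lists. Let their types $L\ne L'$ satisfy $|L\cap L'|\ge\max(|L|,|L'|)/2$, and let their deficits be $\eta_1,\eta_2$, with $\eta_1+\eta_2\le7\eta$. Call the coordinates in $L\cap L'$ the *key*. For each key that appears in both lists, take its first occurrence in each, multiply the labels and discard the key.

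The choice of pairs depends only on the keys, and no pair is reused. The output is therefore a list of type $L\triangle L'$, whose bias is the product of the two biases.

There are $M=n^{|L\cap L'|}$ keys, and the list lengths $N_1,N_2$ are at most $M$. A given key appears in list $j$ with probability at least $N_j/(2M)$. The expected number of common keys is thus at least
$$
\frac{N_1N_2}{4M}\ge\tfrac14\,n^{|L\triangle L'|/2-\eta_1-\eta_2}\to\infty .
$$
Occupancy indicators of distinct keys are negatively correlated in each list, and hence so are the indicators of being common. By Chebyshev's inequality, w.h.p. we obtain a list of deficit $\eta_1+\eta_2+\eta$.

Suppose $|L|$ is even and $2\le|L|<w$. Split $L$ into halves $L_1,L_2$, and choose a set $L_0$ of $w-|L|/2$ blocks outside $L$. Merging the types $L_1\cup L_0$ and $L_2\cup L_0$ gives type $L$, with deficit $5\eta$ and bias $\rho^2$.

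Suppose $|L|$ is odd and $|L|\le a([U])$. Choose a set $L_0$ of $w-|L|$ blocks outside $L$. Its size is even and lies between $w/2$ and $w-1$. Merge the type $L\cup L_0$ with the type $L_0$ just constructed. This gives type $L$, with deficit $8\eta$ and bias $\rho^3$.

Use fresh equations for each construction. Shorten the even lists and flip their labels at random, so that they too have deficit $8\eta$ and bias $\theta$. ∎

*Proof of Theorem 2.* Write $R=R(2\alpha)$. Suppose an estimator has risk at most $R-\varepsilon$ with probability bounded away from zero, along a subsequence of $n$.

**Step 1: correlation with one term.** Let $f^\perp$ be as in Section A.2. Both $\|f^\perp\|^2$ and $\langle f,f^\perp\rangle$ tend to $R$. On the event of success, $\|\hat f\|$ is bounded, and Cauchy–Schwarz gives
$$
\langle\hat f,f^\perp\rangle\ge R-\sqrt{R(R-\varepsilon)}-o_{\mathbb P}(1)\ge\varepsilon/2-o_{\mathbb P}(1).
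$$
So there are constants $c,C_1>0$, a component $k$ and a set $Z_*\in\mathcal H_k$ not contained in $\mathrm{cl}_{2\alpha}(\mathcal C_k)$ such that, along a further subsequence,
$$
\mathbb P\big(\|\hat f\|\le C_1,\ \langle\hat f,f_{kZ_*}\rangle\ge c\big)\ge c. \tag{6}
$$
Put $A=[U]\setminus\mathrm{cl}_{2\alpha}(\mathcal C_k)$ and $\mathcal E=\{Q\cap A:Q\in\mathcal C_k\}\setminus\{\emptyset\}$. Then $Z_*\cap A\in\mathcal E$, and closedness gives
$$
a(E)\ge\lfloor2\alpha\rfloor+1\quad\text{for all }E\in\mathcal E. \tag{7}
$$

**Step 2: embedding the secret.** Give category $u$ its own $a_u$ blocks, and identify $[n_u]$ with $[n]^{a_u}$. Let $s_u(i)$ be the product of the secret signs indexed by attribute $i$, and put $\chi_E(x)=\prod_{u\in E}s_u(x_u)$.

Choose $\eta>0$ with $8\eta<(\lfloor2\alpha\rfloor+1)/2-\alpha$. By Lemma 4 and (7), for each $E\in\mathcal E$ we have $2N$ independent pairs $(x,b)$ with $x$ uniform and $\mathbb E[b\mid x]=\theta\chi_E(x)$. Here we fill in the coordinates outside $E$ ourselves.

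Draw an array $v'$ from the prior. Define $v_{uik}=s_u(i)v'_{uik}$ for $u\in A$, and let $v$ agree with $v'$ in all other entries. By symmetry, $v$ has the prior law, whatever the secret is. We will simulate data for the function $f$ with factors $v$, although we know only $v'$. We may assume the event in (3), which depends only on magnitudes.

**Step 3: simulating the responses.** For $s\in\{\pm1\}^A$, let $p(y\mid x;s)$ be the density of the response when $v'_{ux_uk}$ is multiplied by $s_u$ for each $u\in A$. This density depends on $s$ only through the products $\prod_{u\in Z\cap A}s_u$, $Z\in\mathcal H_k$. Its Fourier expansion therefore has the form
$$
p(y\mid x;s)=p_\emptyset(y\mid x)+\sum_{E\in\mathcal E}p_E(y\mid x)\prod_{u\in E}s_u . \tag{8}
$$
The coefficients can be computed from $v'$, and $\int p_E\,dy=0$ for $E\in\mathcal E$. We need the bound
$$
\max_sp(y\mid x;s)\le(1+\theta2^{-U})\min_sp(y\mid x;s). \tag{9}
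$$

All the means lie within $B$ of a number $\mu(x)$ that does not depend on $s$. For Laplace noise the ratio of two densities is at most $e^{2B/\sigma}$, so (9) holds for large $C$.

For Gaussian noise, condition each density on $|y-\mu(x)|\le B+\sigma\sqrt{4\alpha\log n}$. This preserves the form (8), and changes the law of the whole sample by $O(Nn^{-2\alpha})=o(1)$ in total variation. The logarithm of the ratio is now at most
$$
\frac{2B\big(2B+\sigma\sqrt{4\alpha\log n}\big)}{\sigma^2}+o(1),
$$
so (9) again holds for large $C$.

By (9), $|p_E|\le\theta2^{-U}p_\emptyset$ for $E\in\mathcal E$. To produce one observation, choose $E\in\mathcal E$ uniformly and take a fresh pair $(x,b)$ from its list. Then draw $y$ from
$$
p_\emptyset(y\mid x)+\frac{|\mathcal E|}{\theta}\,b\,p_E(y\mid x).
$$
This is a probability density bounded by $2p_\emptyset$, so rejection sampling from the explicit mixture $p_\emptyset$ is efficient. Averaging it over $b$ and $E$ gives (8) at $s_u=s_u(x_u)$. In the planted case we thus obtain $N$ observations of model (1), up to $o(1)$ in total variation.

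**Step 4: the test.** Run the estimator on these observations, within its polynomial time bound. Let $f'_{kZ_*}$ be the term $f_{kZ_*}$ computed from $v'$. Average $b\,\hat f(x)f'_{kZ_*}(x)$ over $N$ unused pairs from the list for $Z_*\cap A$. Declare "planted" if $\|\hat f\|\le C_1$ and this average is at least $\theta c/2$. The norm can be computed because the domain has polynomial size.

When $\|\hat f\|\le C_1$, the average has conditional variance at most $C_1^2B^2/N=o(1)$. Its conditional mean is $\theta\langle\hat f,f_{kZ_*}\rangle$ in the planted case and zero in the null case. By (6), the test has advantage at least $c-o(1)$ along a subsequence. This contradicts the conjecture. ∎

*Proof of the lower bound in Theorem 3.* Put $B'=C(|\beta_0|+KB)$. Let $y\in\{\pm B'\}$ have mean $f(x)$ when $|f(x)|\le B'$, and let $y=f(x)$ otherwise. This noise is conditionally centered and bounded by $2B'$.

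On the event in (3), the probabilities of the two responses are $\frac12(1\pm f(x)/B')$. They satisfy (9) for large $C$. They are also affine in $f(x)$, so (8) holds with $\mathcal E=\{Z\cap A:Z\in\mathcal H_k\}\setminus\{\emptyset\}$. Repeat Steps 1–4 with $\mathcal H_k$ in place of $\mathcal C_k$. ∎

*Proof of Corollary 1.* Theorem 1 gives the upper bound. If $\max_k\ell(\mathcal C_k)/2>\bar a$, Theorem 2 gives the lower bound, since an estimator may ignore observations. The constant $C$ in that proof can be chosen uniformly over bounded $\alpha$.

It remains to exclude $\alpha<\bar a$. Take $u$ with $a_u=\bar a$, and a term with $u\in Z\in\mathcal H_k$. Write $\langle\hat f,f_{kZ}\rangle=n_u^{-1}\sum_iv_{uik}t_i$. If $\|\hat f\|$ is bounded, then $n_u^{-1}\sum_it_i^2$ is mild.

At most $N$ attributes $i$ are observed, and their contribution is small by Cauchy–Schwarz. For the other attributes, the signs of $v_{uik}$ are fair coins independent of the data, the magnitudes and the $t_i$. Their contribution is small by Chebyshev's inequality. Consistency would require $\langle\hat f,f_{kZ}\rangle\to\beta_{kZ}^2>0$. ∎

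### A.4 A low-degree bound for every noise law

Fix a component $k$ and an array $v'$, and define $A$ and $\mathcal E$ as in Step 1. Under $\mathbb P_1$, multiply each $v'_{uik}$ with $u\in A$ by an independent fair sign, and then draw $N$ observations. Under $\mathbb P_0$, draw new signs for every observation. The next result uses the notion of samplewise degree (Brennan et al., 2021). It concerns a restricted class of tests, and is evidence of hardness only.

**Proposition 1.** For any independent noise law there is $c>0$ with the following property. Let $g$ be a sum of square-integrable functions, each depending on at most $n^c$ observations. Then
$$
|\mathbb E_1g-\mathbb E_0g|\le o(1)\sqrt{\operatorname{Var}_0g}.
$$

*Proof.* Given the signs $s$, the likelihood ratio of one observation is $\Lambda_s=1+\sum_{E\in\mathcal E}r_E\chi_E$. Here $r_E=dp_E/dp_\emptyset$, with (8) read as an identity between measures, and $|r_E|\le1$. For independent sign arrays $s,s'$, put $\Gamma=\mathbb E_0[(\Lambda_s-1)(\Lambda_{s'}-1)]$.

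Expand the product of the $N$ likelihood ratios in the centered factors $\Lambda_s-1$, and average over $s$. Only products of at most $n^c$ factors correlate with $g$. By orthogonality and Cauchy–Schwarz,
$$
|\mathbb E_1g-\mathbb E_0g|^2\le\operatorname{Var}_0g\sum_{1\le t\le n^c}\binom Nt\mathbb E_{s,s'}\Gamma^t .
$$
The polynomial $\Gamma$ has degree at most $2U$ in the signs. In its term indexed by $(E,E')$, distinct values of $x_{E\cup E'}$ give distinct monomials, each with coefficient at most $n^{-a(E\cup E')}$ in absolute value. By (7), $\|\Gamma\|_2\le4^Un^{-(\lfloor2\alpha\rfloor+1)/2}$.

Hypercontractivity states that $\|P\|_t\le(t-1)^{d/2}\|P\|_2$ for $t\ge2$ and polynomials $P$ of degree $d$ in fair signs (O'Donnell, 2014). The sum is therefore at most $\sum_{t\ge1}(Nn^{cU}\|\Gamma\|_2)^t$. This tends to zero for small $c$. ∎

### A.5 Proof of Theorem 4

We correlate the squared response with centered squares, as Andoni et al. (2014) do for observed continuous predictors. Here the squares are latent and must first be estimated.

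Use three batches. In each, every attribute w.h.p. appears $\Omega(n^{\alpha-\bar a})$ times. By (F1), a high-moment bound and a union bound, all the empirical conditional means below have uniformly small error.

From the first batch form
$$
\hat\mu(x)=\sum_u\hat{\mathbb E}[y\mid x_u]-(U-1)\hat{\mathbb E}y.
$$
By (F2), it is uniformly within a small error of $\beta_0$ plus the singleton terms. Put $\tilde y=y-\hat\mu(x)$, and let $F_2$ be the sum of the terms of order at least two. On fresh data, $\mathbb E[\tilde y^2\mid x]=F_2^2+\mathbb E\xi^2$ up to a uniformly small error.

From the second batch form $\hat g_u(i)=\hat{\mathbb E}[\tilde y^2\mid x_u=i]-\hat{\mathbb E}\tilde y^2$. Every cross term $f_{kZ}f_{k'Z'}$ of $F_2^2$ is odd in some variable outside category $u$. For $k\ne k'$ this follows from $|Z|\ge2$. For $k=k'$ it follows from $|Z\triangle Z'|\ge2$. So $\hat g_u$ is uniformly within a small error of
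$$
g_u(v_u)=\sum_k\lambda_{uk}(v_{uk}^2-1),\qquad \lambda_{uk}=\sum_{Z\in\mathcal H_k:\ u\in Z,\ |Z|\ge2}\beta_{kZ}^2 .
$$

For each set $Q$ with $|Q|\ge2$, average $\tilde y^2\prod_{u\in Q}\hat g_u(x_u)$ over the third batch. Each $g_u$ is centered and even in every variable, so the noise and all cross terms drop out. Up to a small error, the average equals
$$
\sum_k\ \sum_{Z\in\mathcal H_k:\ Z\supseteq Q}\beta_{kZ}^2\prod_{u\in Q}\lambda_{uk}\operatorname{Var}_{\nu_k}(v^2).
$$
This is a positive constant if $Q$ lies in an interaction, and zero otherwise. Output the maximal sets $Q$ whose average exceeds $1/\log n$. ∎

### A.6 Proof of Theorem 5

The probability that one interaction contains another is at most $J^2(3/4)^U$. By Hoeffding's inequality, w.h.p. all interactions have size $U/2+o(U)$. The leap $\ell(\mathcal H)$ lies between the smallest and the largest size, so $\ell(\mathcal H)/U\to1/2$.

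If $r>1$, the probability that some nonzero vector is orthogonal to all interactions is at most $2^{U-J}\to0$. So w.h.p. $\mathcal C=\mathbb F_2^U$, and $\ell(\mathcal C)=1$.

Let $r<1$ and $\delta_*=h^{-1}(1-r)$, and fix $0<\varepsilon<\min(\delta_*,1/2-\delta_*)$. The $2^J-1$ sums over nonempty collections of interactions are uniform and pairwise independent.

The classical argument of Varshamov (1957) gives the lower bound. The expected number of sums of weight at most $(\delta_*-\varepsilon)U$ is at most $2^{J-U+Uh(\delta_*-\varepsilon)}$, which tends to zero. So w.h.p. $\ell(\mathcal C)>(\delta_*-\varepsilon)U$.

For the upper bound, put $t=\lfloor(\delta_*+\varepsilon)U\rfloor$ and fix a category $u$. The number of sums of weight $t$ that contain $u$ has mean
$$
(2^J-1)\,2^{-U}\binom{U-1}{t-1}\ge2^{cU}
$$
for some $c>0$ and all large $U$. By pairwise independence and Chebyshev's inequality, this number is zero with probability at most $2^{-cU}$. A union bound shows that w.h.p. every category lies in a word of weight $t$. Hence $\ell(\mathcal C)\le t$. ∎
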